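# Completeness and undecidability in non-Hermitian many-body eigenproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guided quantum algorithms for non-Hermitian eigenvalues are efficient when the Jordan condition number is polynomial in the system size, a promise that many-body systems easily violate. We determine the worst-case complexity of their main target problems without this promise. Deciding the Liouvillian gap to inverse-polynomial accuracy is SBQP-complete, and #P-hard under Turing reductions, for classical nearest-neighbor spin chains with a large fixed alphabet and rates arbitrarily close to those of independent spins. The hard chains mix in logarithmic time and have an explicit guiding state. Under detailed balance, the same problem is classically easy. For translation-invariant open chains whose alphabet is part of the input, the limiting gap is uncomputable. For general, possibly defective, nearest-neighbor chains of large fixed local dimension, we prove a PCP-type theorem: estimating the energy density to constant accuracy is PSPACE-complete, and the thermodynamic version is undecidable. Finally, guided detection of $PT$-symmetry breaking in $O(\log n)$-local matrices is SBQP-complete when the condition number is exponentially bounded.

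---

The relaxation rate of an open quantum system, the relaxation rate of an irreversible Markov process, and the onset of $PT$-symmetry breaking are all determined by an extreme eigenvalue of a non-Hermitian matrix. Zhang, Zhang, He and Yuan [1] gave a quantum algorithm for these three tasks. Given a guiding state, its cost is polynomial in the system size $n$, the inverse accuracy, and an upper bound $K$ on the Jordan condition number. They also showed that a decision version with $K=\mathrm{poly}(n)$ is BQP-complete. Related algorithms [2–5] improve the cost or widen the scope under conditioning or structural assumptions of their own.

The hard instances of Ref. [1] are anti-Hermitian, with $K=1$. In contrast, even $n$ uncoupled copies of a non-normal qubit have exponential $K$. It is therefore important to know how hard the three tasks are without a polynomial bound on $K$.

The closest result is due to Yang, Leng, Wu and Lin [6]. They proved that testing whether a point is near the spectrum of a 5-local operator is PSPACE-hard at inverse-polynomial accuracy, while pseudospectrum membership is QMA-complete. Their hard eigenvalue lies at the center of the spectrum, and their operators are not required to be geometrically local or to generate a Markov process. Other hardness results concern non-Hermitian time evolution [7] and mixing times of chains specified by circuits [8]. The Hermitian spectral gap is undecidable [9,10], but those constructions lie outside the perturbative regime of independent gapped spins. These works leave open whether one-dimensional geometry, weak coupling or rapid mixing can replace the promise on $K$.

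Here we show that, unless $\mathrm{BQP}=\mathrm P^{\#\mathrm P}$, they cannot do so even in combination and with a guiding state. We also identify the exact complexity classes involved. Like Ref. [6], we use the classical fact [11] that closing a Jordan chain of length $\ell$ with a small entry $\delta$ produces eigenvalues of size $\delta^{1/\ell}$. We add three ingredients. First, we run a signed Turing machine on the Fourier coefficients of a classical spin chain. Second, we obtain a matching upper bound from long-time evolution. Third, we use an exclusion process to turn the outcome of a sequential computation into an extensive eigenvalue.

***Eigenvalue problems.*** We write $\alpha(A)$ for the largest real part of an eigenvalue of $A$. For diagonalizable $A$, the Jordan condition number is the least $\|S\|\|S^{-1}\|$ such that $S^{-1}AS$ is diagonal. All input numbers have rational real and imaginary parts with $\mathrm{poly}(n)$ bits.

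For a Boolean circuit $C$, let $\Delta(C)=\sum_u(-1)^{C(u)}$. An integer function $f$ is in GapP if $2f=\Delta(C)$ for a circuit computable from the input in polynomial time. GapP is closed under subtraction, exponential sums and polynomial products [12]. A promise problem is in SBQP if there are $f\in\mathrm{GapP}$ and a polynomial-time computable integer $T\ge1$ such that

$$\texttt{True}\Rightarrow f\ge 2T,\qquad \texttt{False}\Rightarrow 0\le f\le T. \tag{1}$$

This is Vyalyi's class $\mathrm{A_0PP}$ [13], which Kuperberg identified with small bounded-error quantum polynomial time [14]. It lies between QMA and PP. Deciding whether $\Delta(C)\neq0$ is complete for NQP [15], a class that contains NP.

A *classical chain* has $n$ spins with $q=2^r$ states each, and fixed boundary spins $\sigma_0=\sigma_{n+1}=0$. At rate one, spin $x$ is resampled from a distribution $p_x(\cdot|\sigma)$ that depends only on $\sigma_{x-1},\sigma_x,\sigma_{x+1}$. The generator acts on observables by

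$$(L\phi)(\sigma)=\sum_{x=1}^n\sum_s p_x(s|\sigma)\left[\phi(\sigma^{x\to s})-\phi(\sigma)\right]. \tag{2}$$

The chain is *$\eta$-weak* if $|q\,p_x(s|\sigma)-1|\le\eta$ always holds. Under the optimal coupling of two copies, each disagreement heals at rate at least $1-\eta$ and spreads at rate at most $2\eta$. The mixing time is thus $O(\log n)$ for $\eta\le 1/4$.

A *quantum chain* of $q$-level sites has Lindbladian $\sum_x(\mathcal E_x-\mathrm{id})$, where $\mathcal E_x$ is a channel on site $x$ and its neighbors. It is $\eta$-weak if each $\mathcal E_x$ is within diamond distance $2\eta$ of the channel $\mathcal D_x$ that completely depolarizes site $x$. Here $L$ denotes the generator in the Heisenberg picture.

In both cases, let $\bar L$ be the action of $L$ on observables modulo constants. The Liouvillian gap is $g=-\alpha(\bar L)$.

**Problem 1.** *Given an $\eta$-weak chain and thresholds with $g_2-g_1\ge1/\mathrm{poly}(n)$, decide whether $g\le g_1$ (`True`) or $g\ge g_2$ (`False`).*

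Nothing is promised about conditioning or diagonalizability.

**Theorem 1.** *There is a constant $q$ such that the following holds for every fixed rational $0<\eta\le q^{-4}/400$, for classical and for quantum $\eta$-weak chains.*

*(a) Problem 1 is SBQP-complete. It is also #P-hard under Turing reductions.*

*(b) It is NQP-hard to distinguish $g\le1-\eta/(4q)$ from $g=1$.*

*(c) On the hard instances, an explicit vector depending only on $n$ has overlap $\Omega(n^{-1/2})$ with an eigenvector of $L$ of eigenvalue $-g$.*

*(d) If $L$ is diagonalizable with Jordan condition number at most a given $K$, a classical algorithm estimates $g$ to accuracy $\varepsilon$ in time $\mathrm{poly}(n,K,1/\varepsilon)$. For classical chains with detailed balance, time $\mathrm{poly}(n,1/\varepsilon)$ suffices.*

**Theorem 2.** *From a Turing machine one can compute an alphabet size $q$ and, for every rational $0<\eta\le1/4$, a translation-invariant $\eta$-weak classical rule whose gaps $g_n$ converge as $n\to\infty$. If the machine never halts on a blank tape, then $g_n=1$ for all $n$. If it halts, then $\lim g_n\le1-\eta/(4q)$.*

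***Turing machines in the Fourier basis.*** Identify the spin values with $\mathbb Z_2^r$. A *label* $a=(a_1,\dots,a_n)$, with $a_x\in\mathbb Z_2^r$, defines the character $\chi_a(\sigma)=(-1)^{a\cdot\sigma}$. Let $N(a)$ count the sites with $a_x\ne0$, and let $N$ be the corresponding diagonal operator. Independent spins have $L=-N$, so we write $L=-N+V$. Viewing $L$ as a signed process on labels is a standard duality [16]. We now make that process compute.

Take $r$ even and split $a_x=(h,y)$ into a head state and a tape symbol. The value $h=0$ means that there is no head, and $y=0$ means blank. An *instruction* $I$ at site $x$ reads a pair $(h,y)$ with $h\ne0$. It specifies a new symbol $y'$, a new state $h'\neq0$, a direction $e=\pm1$ and a sign $\xi_I=\pm1$. We allow at most two instructions per site and pair $(h,y)$. With $w=\eta/(2q)$, set

$$p_x(s|\sigma)=\frac1q\Big[1+w\sum_I\xi_I\,\chi_{(h,y)}(s)\,\chi_{(0,y')}(\sigma_x)\,\chi_{(h',0)}(\sigma_{x+e})\Big]. \tag{3}$$

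There are at most $2q$ terms, and each sums to zero over $s$. Hence Eq. (3) defines an $\eta$-weak chain.

By orthogonality of characters, instruction $I$ contributes to $V\chi_a$ only if $a_x=(h,y)$. It then contributes $\xi_Iw\chi_{a'}$, where $a'$ is obtained by setting $a_x$ to $(0,y')$ and adding $(h',0)$ to $a_{x+e}$. On labels with one head, this is a step of a Turing machine. A head that leaves the chain disappears, and two heads that meet either merge or annihilate.

Form the directed graph of these steps on one-head labels. Call a strongly connected component *slow* if it contains a cycle through a label with $N=1$.

**Lemma 1.** *For the chain (3) with $\eta\le1/4$, the number $-g$ is the maximum of $-1$ and the values $\alpha(L_{\mathcal C})$. Here $L_{\mathcal C}$ ranges over the principal submatrices of $L$ on slow components $\mathcal C$.*

*Proof.* The number of heads never increases. So $\bar L$ is block triangular with respect to the head number, and its one-head block is block triangular with respect to the components. Headless labels, and one-head labels on no cycle, give eigenvalues $-N(a)\le-1$. The value $-1$ occurs. Every other block that is not slow has $N\ge2$ throughout. Column $a$ of $V$ has absolute sum at most $2wN(a)$. By Gershgorin's theorem, such a block has $\alpha\le-2(1-2w)<-1$. ∎

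***Hardness of the Liouvillian gap.*** Let $f=\Delta(C)\ge0$. Fix a nondeterministic machine that receives a description of $C$ with scratch space, guesses an input $u$, and accepts exactly when $C(u)=0$. Its tape consists of $m=\mathrm{poly}(|C|)$ nonblank cells, and the two end cells are unchanging markers. It moves at every step and never writes a blank. It starts on cell 2 and finishes on cell 1. A circuit can be evaluated with head motion independent of the wire values, so we may assume that all branches take the same number $\tau=\mathrm{poly}(|C|)$ of steps.

This machine fixes $q$. On $n>m$ sites we use two more head states, $\mathsf L$ and $\mathsf R$, and the following instructions.

1. At site $n$, the head $\mathsf R$ requires a blank cell and steps left as $\mathsf L$.
2. The head $\mathsf L$ requires a blank cell. At site $x\le m$ it writes the $x$th input symbol. It steps left, except at site 1, where it steps right and starts the machine.
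3. Machine states act only on nonblank cells, following the machine's rules.
4. An accepting or rejecting state erases its cell and steps right as $\mathsf R$.
5. At sites $x<n$, the head $\mathsf R$ erases its cell and steps right.

The rejecting instruction has sign $-1$, and all others have sign $+1$.

Let $o$ be the label with $\mathsf R$ at site $n$ and a blank tape. A cycle made only of machine steps visits at least two nonblank cells, so it has $N\ge2$ throughout. Every other cycle contains instruction 1 followed by a complete leftward sweep. This is possible only on a blank tape, so the cycle passes through $o$. The component of $o$ is therefore the only slow one.

Every path from $o$ first returns to $o$ after $\ell=2n+\tau-1$ steps, and the signs of these paths sum to $f$. All paths see the same sequence $N_0,\dots,N_{\ell-1}$ of values of $N$, because $N=m$ during the computation. At most $\ell_0=2m+\tau$ of these values exceed 1, and none exceeds $m$.

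Deleting $o$ leaves this component acyclic. If $z$ is not a negative integer, the eigenvalue equation thus determines every amplitude from the amplitude at $o$. Returning to $o$ gives the condition $\prod_i(z+N_i)=w^\ell f$. With $z=u-1$, it reads

$$\Phi(u)\equiv\prod_{i=0}^{\ell-1}(u+N_i-1)=w^\ell f. \tag{4}$$

On $[0,\infty)$ the polynomial $\Phi$ increases from zero, so there is a unique solution $u(f)\ge0$. No complex solution lies further right, because $|\Phi(u)|\ge\Phi(\mathrm{Re}\,u)$ for $\mathrm{Re}\,u\ge0$. Lemma 1 gives

$$g=1-u(f). \tag{5}$$

Choose $n=\lceil\ell_0\log_2(2m/w)\rceil$. Then

$$\Phi(w/2)\le(w/2)^{\ell-\ell_0}m^{\ell_0}<w^\ell, \tag{6}$$

so $u(f)>w/2$ whenever $f\ge1$, while $u(0)=0$. Applying this to the square of an arbitrary $\Delta(C)$ proves Theorem 1(b) for classical chains.

For part (a), take $f$ and $T$ from Eq. (1), and double both so that $f=\Delta(C)$. Since $\Phi(cu)\le c^\ell\Phi(u)$ for $c\ge1$,

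$$u(2T)-u(T)\ge(2^{1/\ell}-1)\frac w2\ge\frac{w}{3\ell}. \tag{7}$$

Both values can be computed by bisection. Choosing rational $g_1<g_2$ between $1-u(2T)$ and $1-u(T)$, at distance $w/(4\ell)$, proves SBQP-hardness.

Binary search with Problem 1 estimates $g$ to accuracy $w/(100\ell)$. By Eq. (4), this either detects $f=0$ or determines $f$ within a factor $1.1$. Suppose a #P count $k$ is known to lie in an interval with integer left endpoint $c$. Then $k-c$ is a nonnegative GapP value, and estimating it shrinks the interval by a factor of at least four. Polynomially many repetitions find $k$, which proves #P-hardness. The extension to quantum chains is in the End Matter.

***A matching upper bound.*** At weak coupling only $O(n)$ modes are slow, as in the one-particle picture of Glauber dynamics [17]. This limits the transient growth of $e^{t\bar L}$ even when $L$ is defective.

For quantum chains, let $\chi_a$ denote the Pauli strings. Let $\|\cdot\|_1$ be the $\ell^1$ norm of coefficients in the basis $\chi_a$, or the induced operator norm. Unmarked norms are Euclidean. Let $P$ project onto the $d=O(n)$ labels with $N=1$, and put $\beta=6q^3\eta$. The next two lemmas are proved in the End Matter.

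**Lemma 2.** *Let $\eta\le q^{-4}/400$. Then $\bar L$ has exactly $d$ eigenvalues in the disk $|z+1|\le\beta$, and all others have real part below $-3/2$. If $\Pi$ is the spectral projector of this disk, then*

$$\|N(1-P)v\|_1\le32\beta\|Pv\|_1\quad\text{for all } v\in\mathrm{ran}\,\Pi. \tag{8}$$

*Moreover, $\|e^{t\bar L}\|\le(2+t)^{\nu}e^{-gt}$ for all $t\ge0$, with $\nu=O(n\log n)$.*

**Lemma 3.** *Let $A$ have dimension $2^{\mathrm{poly}(n)}$ and norm $\mathrm{poly}(n)$. Suppose that its entries, and a common denominator for them, are computable in polynomial time. Consider deciding whether $\alpha(A)\ge\alpha_2$ or $\alpha(A)\le\alpha_1$, where $\alpha_2-\alpha_1\ge1/\mathrm{poly}(n)$. This problem is in PSPACE. It is in SBQP under the further promise that*

$$\|e^{tA}\|\le(2+t)^\nu e^{\alpha(A)t}\qquad(t\ge0) \tag{9}$$

*for a known $\nu=\mathrm{poly}(n)$.*

Together these lemmas place Problem 1 in SBQP.

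***Hardness of the energy density.*** For a Hermitian chain, cutting the system into blocks of constant length estimates the energy density to any constant accuracy in polynomial time. This is why the quantum PCP conjecture concerns interaction graphs other than lattices [18]. For a non-Hermitian chain, define the energy density as $\min\mathrm{Re}\,\lambda/n$. We show that a PCP-type theorem holds already on a line. Consider two alternatives for a Hamiltonian $H$ on $n$ sites.

- **(Z)** All eigenvalues of $H$ are zero.
- **(X)** $H$ has an eigenvalue with $\mathrm{Re}\,\lambda\le-n/12$ and an eigenvalue with $\mathrm{Im}\,\lambda\ge n/12$.

**Theorem 3.** *There is a fixed local dimension for which the following holds. Consider open chains with real nearest-neighbor terms and two real one-site boundary terms, all of norm at most one. Diagonalizability is not required.*

*(a) Distinguishing (X) from (Z) is PSPACE-complete. So is the decision version of estimating the energy density to accuracy $1/25$.*

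*(b) There is a family $H_n(\theta)$, translation invariant in the bulk and affine in $\theta$, with the following property. For all sufficiently large even $n$, the Hamiltonian $H_n(2^{-i})$ satisfies (X) if the $i$th Turing machine halts, and (Z) if it does not.*

*Proof.* Let $n=2k$. Each site carries an occupation bit $b_x$, a frozen template bit $b^*_x$, a counter bit, a work symbol, and room for one head. A head has a direction and a finite internal state. Define

$$H=\frac12\sum_{x=1}^{n-1}|01\rangle\langle10|_{b_xb_{x+1}}+wH_{\rm head}. \tag{10}$$

The first term is the one-way Hatano–Nelson chain [19]. The constant $w>0$ is small enough that all local terms have norm at most one.

In $H_{\rm head}$, a head processes its site and advances in its direction, provided that the next site has no head. At an end of the chain, a boundary term processes the site and turns the head around. A round trip consists of $2n$ moves, which act as follows.

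- The leftward pass increments the $n$-bit counter modulo $2^n$ and remembers whether it overflowed.
- On the rightward pass, the head requires $b_x=1-b^*_x$ and sets $b_x=b^*_x$.
- If there was no overflow, the rightward pass also performs one step $G$ of a weighted Turing machine on the work tape.
- If there was an overflow, it instead requires the accepting state on the first cell and overwrites the work tape with the initial configuration.

We use machines in which all transitions from a given state and symbol move in the same direction. A step is then a weighted rewriting of two adjacent cells. The head performs it at the first bond where it applies, and then sets a flag. Halted configurations are left unchanged. The turn at site $n$ resets the internal state.

Let $F$ be the action of one round trip on the counter and work tape, without the factors of $w$. It shifts the counter. It applies the rank-one operator $|{\rm init}\rangle\langle{\rm acc}|$ at one counter value and $G$ at the others, where $\langle{\rm acc}|$ sums over the tapes that pass the acceptance test. Hence, for $s\ge1$,

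$$\mathrm{tr}\,F^s=\begin{cases}2^n\omega^{s/2^n},&2^n\text{ divides }s,\\0,&\text{otherwise,}\end{cases}\qquad\omega=\langle{\rm acc}|G^{2^n-1}|{\rm init}\rangle. \tag{11}$$

In particular, the behavior of $G$ on invalid tapes plays no role.

Now expand $\mathrm{tr}\,H^j$, for $j\ge1$, over closed walks of basis states. Each hop increases $\sum_xxb_x$, so a closed walk must move a head. Heads cannot pass each other, and they turn only at the ends. A head that moves and returns must therefore visit both ends, which is possible only if it is the sole head.

Call the occupations, the template, and the position and direction of the head the *skeleton*. Its allowed moves do not depend on the remaining registers. Fix a closed skeleton walk with $s$ round trips. By cyclicity of the trace, summing over the remaining registers gives the factor $\mathrm{tr}\,F^s$. If $\omega=0$, every $\mathrm{tr}\,H^j$ vanishes, and (Z) holds.

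Suppose instead that $|\omega|\ge2^{-n}$. Let $H_*$ be the restriction of $H$ to the template $1^k0^k$. There, the head moves of one round trip decrease $\sum_xxb_x$ by $k^2$. A closed walk with $s$ round trips thus has exactly $sk^2$ hops and length $s\ell$, where now $\ell=k^2+2n$. It follows that $\mathrm{tr}\,H_*^j=0$ unless $\ell$ divides $j$. Power sums determine the spectrum, so the spectrum of $H_*$ is invariant under rotation by $2\pi/\ell$.

To bound its radius, count the following skeleton walks. The head makes one round trip, turning the occupations $0^k1^k$ into $1^k0^k$. The particles then hop back to $0^k1^k$ in any admissible order. Recording the time of the $j$th hop of each particle identifies these orders with the standard Young tableaux of a $k\times k$ square. The mean hook length of the square is $k$. The hook length formula [20] and the AM–GM inequality give

$$Y=\frac{(k^2)!}{\prod\text{hooks}}\ge\frac{(k^2/e)^{k^2}}{k^{k^2}}=(k/e)^{k^2} \tag{12}$$

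such orders. All closed skeleton walks of length $s\ell$ contribute equally to the trace. Therefore

$$|\mathrm{tr}\,H_*^{s\ell}|\ge\big(Y2^{-k^2}w^{2n}\big)^s\,|\mathrm{tr}\,F^s|. \tag{13}$$

Let $s\to\infty$ through multiples of $2^n$. The spectral radius of $H_*$ is then at least

$$\big(Y2^{-k^2}w^{2n}|\omega|^{2^{-n}}\big)^{1/\ell}\ge(1-o(1))\frac{n}{4e}. \tag{14}$$

Since $4e<12$, rotation invariance gives (X) for large $n$.

For part (a), use a fixed deterministic linear-space machine with a PSPACE-complete language. Its input enters through the site-dependent symbols written at overflow. Take $n$ to be a large constant multiple of the input length, so that the machine finishes within $2^n-1$ steps. Then $\omega=1$ if it accepts, and $\omega=0$ otherwise. Containment in PSPACE follows from Lemma 3.

For part (b), the initial tape is empty apart from end markers, so the bulk terms are translation invariant. The machine measures its tape and sets $J=\lfloor\log_2n\rfloor$. For each $1\le j\le J$, it simulates the $j$th Turing machine for $J$ steps. If that machine has not halted, it splits into two branches. One acquires weight $\theta$, and the other acquires weight $-2^{-j}$ through factors $-1$ and $1/2$. Both branches continue with $j+1$, and all branches finally accept. For large $n$ this fits into the available space and time, so

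$$\omega=\prod_{\substack{j\le J\\ \text{machine } j\text{ runs for more than }J\text{ steps}}}(\theta-2^{-j}). \tag{15}$$

Set $\theta=2^{-i}$. If machine $i$ never halts, then $\omega=0$ for all large $n$. If it halts, its factor eventually disappears, and $|\omega|\ge2^{-(i+1)J}\ge2^{-n}$ for all large $n$. ∎

***Applications.*** We now return to the three applications proposed in Ref. [1].

First, consider open quantum systems. By Theorem 1, a polynomial-time quantum algorithm for the Liouvillian gap would imply $\mathrm{BQP}=\mathrm P^{\#\mathrm P}$. This holds even if the algorithm only handles guided, weak, one-dimensional perturbations of depolarizing noise. Within that family, the instances with polynomial $K$ are classically easy by Theorem 1(d). An exponential advantage for algorithms of cost $\mathrm{poly}(K)$ must therefore be sought outside this family.

Second, for classical Markov processes, dropping detailed balance takes the weak-coupling gap problem from polynomial time to SBQP-completeness. Although all transition rates are positive, the signs in Eq. (3) allow the cancellations of an arbitrary GapP function. It is known that the gap can differ from the observed relaxation rate because of skin effects [21,22]. Theorem 2 adds that no algorithm computes the limiting open-boundary gap from the local rule, even for rapidly mixing chains.

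Third, consider $PT$-symmetry breaking. A real matrix has this symmetry, with trivial parity and with complex conjugation as time reversal. Theorem 3 shows that distinguishing a real spectrum from one with extensive imaginary parts is PSPACE-complete on a line. The regime of exponential $K$ can also be classified exactly. The following is the decision problem of Ref. [1], in an explicit input model and with its promise on $K$ relaxed.

**Problem 2.** *An $n$-qubit matrix $A$ with $\|A\|\le1$ is given as a sum of polynomially many $O(\log n)$-local terms. It is diagonalizable, with Jordan condition number at most a given $K=2^{\mathrm{poly}(n)}$. For $\varepsilon\ge1/\mathrm{poly}(n)$, decide whether some eigenvalue has $|\mathrm{Im}\,\lambda|\ge\varepsilon$ (`True`) or all have $|\mathrm{Im}\,\lambda|\le\varepsilon/2$ (`False`). In the first case, a given basis state has overlap at least $0.9$ with an eigenvector of such an eigenvalue.*

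**Theorem 4.** *Problem 2 is SBQP-complete. Hardness holds for real matrices whose spectrum is exactly real in the `False` case.*

The proof is in the Supplemental material.

***Discussions.*** The polynomial bound on $K$ in Ref. [1] cannot be replaced by rapid mixing, one-dimensional geometry or a good guiding state unless $\mathrm{BQP}=\mathrm P^{\#\mathrm P}$. Extreme eigenvalues are governed by SBQP when transient growth obeys Eq. (9), and by PSPACE in general. Theorem 3 also shows that the energy density, which is always computable for translation-invariant Hermitian chains, loses this property without Hermiticity.

These are worst-case results. The hard instances are finely tuned, and we make no claim about random or noisy couplings. The local dimensions are not optimized, and in Theorem 2 the alphabet depends on the machine. Theorem 3 has no implication for the Hermitian quantum PCP conjecture. We leave open the exact complexity of Problem 1 at constant accuracy, which lies between NQP and SBQP, and the case of binary spins.

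## End Matter

***Proof of Lemma 2.*** Write $V=\sum_xV_x$, where $V_x$ is the difference between the update at $x$ and uniform resampling or depolarization. Then $V_x\chi_a=0$ unless $a$ is nontrivial on one of the sites $x-1,x,x+1$. Otherwise $V_x$ replaces the factor of $\chi_a$ on these sites by an observable of operator norm at most $2\eta$. That observable has at most $q^6$ coefficients, so their $\ell^1$ norm is at most $2\eta q^3$ by Parseval and Cauchy–Schwarz. Hence

$$\|V\chi_a\|_1\le\beta N(a),\qquad\beta\le\frac1{64\sqrt q}. \tag{16}$$

The same bound holds for $\bar V=\bar L+N$. By Gershgorin's theorem, the spectrum of $\bar L$ lies in the disks $|z+j|\le\beta j$ for $1\le j\le n$.

Let $\Gamma_1$ be the circle $|z+1|=1/2$. Let $\Gamma_2$ be the boundary of the rectangle $[-2n,-3/2]\times[-n,n]$, which encloses the disks with $j\ge2$. On both contours, $|z+j|\ge j/4$ for all $1\le j\le n$. Thus $\|\bar V(z+N)^{-1}\|_1\le4\beta$, and the series

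$$(z-\bar L)^{-1}=(z+N)^{-1}\sum_{j\ge0}\big[\bar V(z+N)^{-1}\big]^j \tag{17}$$

converges with norm at most 8. Integrating around $\Gamma_1$, the term $j=0$ gives $P$. Since $\|N(z+N)^{-1}\|_1\le4$, the other terms give

$$\|N(\Pi-P)\|_1\le\frac12\cdot4\cdot\frac{4\beta}{1-4\beta}\le16\beta. \tag{18}$$

In particular $\|\Pi-P\|_1<1$, so $\Pi$ has rank $d$.

For $v\in\mathrm{ran}\,\Pi$ we have $(1-P)v=(\Pi-P)v$. Therefore

$$\|N(1-P)v\|_1\le16\beta\big(\|Pv\|_1+\|N(1-P)v\|_1\big),$$

which gives Eq. (8).

Integration around $\Gamma_2$ gives $\|e^{t\bar L}(1-\Pi)\|_1\le11n\,e^{-3t/2}$. On the range of $\Pi$ we use the following consequence of Van Loan's Schur-form estimate [23]. Every $D\times D$ matrix $M$ satisfies

$$\|e^{tM}\|\le(1+2t\|M\|)^D\,e^{\alpha(M)t}. \tag{19}$$

Here $D=d=O(n)$ and $\|M\|\le\|\bar L\|=O(n)$. Passing between $\ell^1$ and Euclidean operator norms costs a factor $2^{O(n)}$. Since $g<3/2$, adding the two parts proves the bound on $\|e^{t\bar L}\|$. ∎

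***Proof of Lemma 3.*** Let $D$ be the dimension of $A$. We may assume that the thresholds are polynomially bounded. Under Eq. (9), choose an integer $t=\mathrm{poly}(n)$ with

$$e^{(\alpha_2-\alpha_1)t}\ge8\sqrt D\,(2+t)^\nu .$$

The Frobenius norm of $e^{tA}$ is at least $e^{\alpha_2t}$ in the first case and at most $e^{\alpha_2t}/8$ in the second.

A Taylor polynomial $E$ of degree $\mathrm{poly}(n)$ approximates $e^{tA}$ to Frobenius error $e^{\alpha_2t}/8$. Choose an integer $Q$ with polynomially many bits that clears the denominators of all its terms and satisfies $Qe^{\alpha_2t}\ge8$. The real and imaginary parts of each entry of $QE$ are exponential sums of polynomial products of efficiently computable integers. Hence $f=\|QE\|_F^2$ is a nonnegative GapP function.

In units of $Q^2e^{2\alpha_2t}$, we have $f\ge49/64$ in the first case and $f\le1/16$ in the second. An integer $T$ between $1/8$ and $1/4$ in these units can be computed in polynomial time, and it satisfies Eq. (1).

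Without the promise, Eq. (19) gives Eq. (9) with an exponentially large $\nu$. The same test then uses an exponentially large time and Taylor degree. Iterated sums and products of integer matrices are computable in space polylogarithmic in their total size [24]. The test therefore runs in polynomial space. ∎

***Hardness for quantum chains.*** Given an $\eta$-weak classical rule, $p_x'=[p_x-(1-\eta)/q]/\eta$ is again a probability distribution. Let $\mathcal M_x$ measure site $x$ and its neighbors in the computational basis, and then resample site $x$ from $p'_x$. The channels

$$\mathcal E_x=(1-\eta)\mathcal D_x+\eta\mathcal M_x$$

define an $\eta$-weak quantum chain. On diagonal operators it is the given classical chain.

For a nonempty set $X$ of sites, consider the span of the operators $|\sigma\rangle\langle\sigma'|$ for which $\sigma$ and $\sigma'$ differ exactly on $X$. Every $\mathcal E_y$ maps this space into itself, and $\mathcal E_x$ annihilates it for $x\in X$. On this space the generator equals $-\mathrm{id}+\sum_{y\ne x}(\mathcal E_y-\mathrm{id})$. The sum is a Lindbladian, so all eigenvalues there have real part at most $-1$. Our hard classical chains have $g\le1$, so the quantum chain has the same gap. This completes Theorem 1(a) and (b). ∎

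***Proof of Theorem 1(c).*** Let $W$ be the normalized sum of the $(q-1)n$ characters with $N=1$. If $f=0$, any headless character with $N=1$ is an eigenvector of eigenvalue $-1=-g$, and it has the required overlap with $W$.

If $f>0$, the component of $o$ spans an invariant subspace of $L$. It contains an eigenvector $v$ of eigenvalue $-g$ with $v_o=1$. The labels with $N=1$ in this component form an unbranched path through $o$. Consecutive amplitudes along that path have the positive ratio $w/u(f)$, so $Pv$ has nonnegative entries. By Eq. (8), $\|v\|\le\|v\|_1\le2\|Pv\|_1$. Therefore

$$\frac{\langle W,v\rangle}{\|v\|}\ge\frac1{2\sqrt{(q-1)n}}.$$

For quantum chains, use the same observables as diagonal operators. ∎

***Proof of Theorem 1(d).*** By Eq. (8), the map $v\mapsto Pv$ identifies $\mathrm{ran}\,\Pi$ with $\mathbb C^d$, and it distorts Euclidean norms by a factor of at most $2\sqrt d$. In these coordinates, $\bar L$ acts as

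$$M=(P\bar L\Pi P)(P\Pi P)^{-1},\qquad g=-\alpha(M). \tag{20}$$

The inverse has $\ell^1$ norm at most 2 by Eq. (18).

Truncating Eq. (17) at order $j$ changes $M$ by at most $\mathrm{poly}(n)2^{-j}$. Starting from a label with $N=1$, the truncated series involves only labels supported within distance $j$ of its site. There are $2^{O(j)}$ of these, and the contour integrals are residues of rational functions of degree $\mathrm{poly}(j)$. Hence $M$ can be computed to error $\delta$ in time $\mathrm{poly}(n,1/\delta)$.

Suppose $M$ has Jordan condition number at most $K'$. By the Bauer–Fike theorem [25], a perturbation of norm $\delta$ keeps the spectrum within $d$ disks of radius $K'\delta$ around the original eigenvalues. By continuity, each connected union of disks retains an eigenvalue. Thus $\alpha(M)$ changes by at most $2dK'\delta$. The eigenvalues of a rational $d\times d$ matrix can be approximated in polynomial time, so it remains to bound $K'$.

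If $L$ has Jordan condition number at most $K$, it is normal in a Hilbert norm within a factor $K$ of the Euclidean norm. In finite dimensions this property passes to quotients and invariant subspaces. Hence $K'\le2\sqrt d\,K$.

Now suppose a classical chain satisfies detailed balance with stationary measure $\pi$. Then $\bar L$ is self-adjoint for the covariance form of $\pi$. It suffices to show that $\mathrm{Var}_\pi v$ is within polynomial factors of $\|Pv\|_1^2$ on $\mathrm{ran}\,\Pi$. The upper bound is $\mathrm{Var}_\pi v\le\|v\|_1^2\le4\|Pv\|_1^2$.

For the lower bound, let $m_x$ be the $\ell^1$ mass of $Pv$ at site $x$. Let $m'_x$ be the mass of $(1-P)v$ on labels that are nontrivial at $x$. Fix all spins except $\sigma_x$. The standard deviation of $v$ for uniform $\sigma_x$ is then at least $m_x/\sqrt q-m'_x$. By Eqs. (8) and (16),

$$\sum_x\Big(\frac{m_x}{\sqrt q}-m'_x\Big)\ge\frac{\|Pv\|_1}{2\sqrt q}.$$

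Choose the site with the largest summand. Detailed balance implies that its conditional probabilities under $\pi$ differ by a factor of at most $(1+\eta)/(1-\eta)\le2$, so each is at least $1/(2q)$. The conditional variance is thus at least half the uniform one. This gives $\mathrm{Var}_\pi v\ge\|Pv\|_1^2/(8qn^2)$, and so $K'=\mathrm{poly}(n)$. ∎

***Proof of Theorem 2.*** We may assume that the given deterministic machine moves at every step and never writes a blank, by giving it a second symbol that it treats as blank. Use Eq. (3) with all signs positive and the same instructions at every site.

1. On a blank cell, $\mathsf R$ either steps right as $\mathsf R$ or steps left as $\mathsf L$.
2. On a blank cell, $\mathsf L$ steps left, either as $\mathsf L$ or in the machine's start state.
3. The machine follows its rules. Its halting state writes a nonblank symbol and steps left as $\mathsf C$.
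4. The head $\mathsf C$ steps left over nonblank cells. On a blank cell it steps right as $\mathsf E$.
5. The head $\mathsf E$ erases nonblank cells while stepping right. On a blank cell it steps right as $\mathsf R$.

The one-head block has nonnegative off-diagonal entries, and the block for $n$ sites is a principal submatrix of the block for $n+1$ sites. By Perron–Frobenius monotonicity and Lemma 1, $g_n$ is nonincreasing. It therefore converges.

Suppose that the machine never halts. Follow any path from a one-head label with $N=1$. If the head is $\mathsf L$ or $\mathsf R$ on a nonblank cell, there is no step. Otherwise the nonblank cells always form an interval. Whenever this interval is nonempty, a machine head lies in or next to it, a head $\mathsf C$ lies in it or just to its left, and a head $\mathsf E$ lies at its left end. It follows that $\mathsf R$ and $\mathsf L$ occur only on a blank tape.

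Now consider a cycle through a label with $N=1$. It cannot consist of machine steps alone, since it would then have at least two nonblank cells throughout. Each of the other four phases moves in a single direction. The cycle must therefore pass through all five phases in order, so it contains a halting run from a blank tape. This is a contradiction. There is no slow component, and $g_n=1$.

Suppose that the machine halts. For large $n$ there is a simple cycle of length $\ell\ge n$. In it, $\mathsf L$ crosses most of the chain, the machine runs, the tape is erased, and $\mathsf R$ returns. The number of its labels with $N>1$, and their values of $N$, are bounded independently of $n$.

By Perron–Frobenius monotonicity, discarding everything except this cycle can only decrease $\alpha$. The cycle obeys Eq. (4) with $f=1$. The estimate in Eq. (6) gives $u>w/2$ for large $n$. Hence $g_n\le1-\eta/(4q)$. ∎

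## Supplemental material

### I. Symmetry breaking with exponential condition number

We prove Theorem 4. For containment, apply Lemma 3 to $iA\oplus(-iA)$. The largest real part of an eigenvalue of this matrix is $\max|\mathrm{Im}\,\lambda|$, and Eq. (9) holds with $\nu=\lceil\log_2K\rceil$. The guiding state is not needed.

#### A. Construction

Take $f=\Delta(C)$ and $T$ satisfying Eq. (1). We may assume that $C$ has an even number $m$ of inputs and that $T\le2^m$. Let $R$ compute $C$ reversibly with ancillas, and let $Z$ act on its output qubit. With $\mathsf H$ the Hadamard gate, set

$$U=\mathsf H^{\otimes m}R^{-1}ZR\,\mathsf H^{\otimes m}.$$

This matrix is real and symmetric, and $\langle0|U|0\rangle=f/2^m$.

Let $\Lambda$ apply $\mathrm{diag}(1,\delta)$ to every qubit, where $\delta=2^{-m}/1000$. Then $B=\Lambda U\Lambda$ is real and symmetric, and

$$\big\|B-2^{-m}f\,|0\rangle\langle0|\big\|\le2\delta. \tag{S-1}$$

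Write $B=G_{\ell-1}\cdots G_1$, where each $G_j$ is real, acts on at most three qubits, and satisfies $\|G_j\|\le1$ and $\|G_j^{-1}\|\le1/\delta$. Pairing the Hadamard gates makes all entries rational. Pad the product so that the last $m$ gates are identities and $\ell\ge4m$ is a power of two.

Let $c_0,\dots,c_{\ell-1}$ be the zeros of the Chebyshev polynomial $\mathcal T_\ell$. Using a cyclic version of the circuit clock [26], define

$$A=\sum_{j\in\mathbb Z_\ell}\Big(c_j|j\rangle\langle j|\otimes I+|j+1\rangle\langle j|\otimes F_j\Big). \tag{S-2}$$

Here $F_j=30G_j$ for $j\ge1$, and $F_0$ is the scalar in $(0,1)$ for which

$$F_{\ell-1}\cdots F_0=2^{1-\ell}\,\widetilde B,\qquad\widetilde B=\frac{2^{m+1}}{3T}B. \tag{S-3}$$

The matrix $A$ is real and $O(\log\ell)$-local, with $\|A\|\le31$. The instance is $A/31$, padded with idle qubits so that $n\ge\ell$.

#### B. Spectrum and conditioning

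Conjugate $A$ by $\sum_j|j\rangle\langle j|\otimes F_{j-1}\cdots F_0$, which has condition number $2^{\mathrm{poly}(n)}$. Every hopping matrix becomes the identity, except for the last, which becomes $2^{1-\ell}\widetilde B$. Diagonalizing $\widetilde B$ orthogonally now splits $A$ into real $\ell\times\ell$ blocks of norm at most 2, one for each eigenvalue $y$ of $\widetilde B$. The characteristic polynomial of a block is

$$\prod_j(\lambda-c_j)-2^{1-\ell}y=2^{1-\ell}\big(\mathcal T_\ell(\lambda)-y\big). \tag{S-4}$$

In the `False` case, Eq. (S-1) gives $|y|\le0.7$ for all blocks. All roots of Eq. (S-4) are then real.

In the `True` case, one block has $1.3\le y\le2^m$, and the others have $|y|\le0.7$. Since 4 divides $\ell$, the first block has the eigenvalue

$$\lambda_*=i\sinh\big(\ell^{-1}\,\mathrm{arccosh}\,y\big),\qquad\frac{0.75}{\ell}\le|\lambda_*|\le\frac12. \tag{S-5}$$

We may therefore take $\varepsilon=1/(50\ell)$.

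Chebyshev polynomials satisfy $(1-\lambda^2)\mathcal T_\ell'(\lambda)^2=\ell^2(1-\mathcal T_\ell(\lambda)^2)$. Every block has $|1-y^2|\ge1/2$, and every root has $|\lambda|\le2$. So the derivative of the polynomial (S-4) has modulus at least $2^{-\ell}$ at each root. The roots are thus simple and at least $8^{-\ell}$ apart. By Lagrange interpolation, each spectral projector of a block has norm at most $8^\ell$. Each block has Jordan condition number $2^{O(\ell)}$, and $A$ has Jordan condition number $2^{\mathrm{poly}(n)}$.

Finally, round the $c_j$ to $\mathrm{poly}(\ell)$ bits. By the Bauer–Fike theorem, the eigenvalues of each block move by much less than their separation. The blocks remain real, so simple real eigenvalues remain real. The conditioning bound and the choice of $\varepsilon$ remain valid.

#### C. Guiding state

In the `True` case, let $b$ be the top unit eigenvector of $B$, with eigenvalue $\mu$. By Eq. (S-1), $\mu\ge2^{-m}$ and $|\langle0|b\rangle|\ge0.99$. The eigenvector of $A$ for $\lambda_*$ is $\sum_j|j\rangle\otimes\psi_j$, where

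$$\psi_0=\psi_\ell=b,\qquad\psi_{j+1}=\frac{F_j\psi_j}{\lambda_*-c_{j+1}}.$$

For $j\ge1$, the vector $\psi_j$ is proportional to $G_{j-1}\cdots G_1b$. Consequently $\|G_{\ell-1}\cdots G_j\psi_j\|\ge\mu\|\psi_j\|$. If $\ell-j\le m$, the remaining gates are identities and the factor $\mu$ can be dropped. In either case,

$$\|G_{\ell-1}\cdots G_j\psi_j\|\ge2^{-(\ell-j)}\|\psi_j\|.$$

Since $|\lambda_*-c_j|\le2$, the recursion gives $\|\psi_j\|\le(2/15)^{\ell-j}$. Hence $\sum_{j=1}^{\ell-1}\|\psi_j\|^2\le1/48$. The basis state $|0\rangle\otimes|0\rangle$ has overlap greater than $0.9$ with the normalized eigenvector. This proves Theorem 4. ∎
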